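# Learning of Symbolic Weighted Finite Automata with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

# Chapter 1. Introduction

In this paper, we determine the query complexity of learning symbolic weighted finite automata (SWFAs), up to a constant factor for equivalence queries and up to logarithmic factors for membership queries. An SWFA assigns a weight to each string over a possibly infinite alphabet. Its edges carry *guard functions*, which map letters to weights. The model contains both weighted finite automata (WFAs) and symbolic finite automata (SFAs), and variants of it appear in language theory [12] and runtime monitoring [20].

Angluin [2] showed that deterministic finite automata can be learned from a *minimally adequate teacher (MAT)*, who answers *membership queries (MQs)* and *equivalence queries (EQs)*. WFAs over a field were treated by Bergadano and Varricchio [5], and nearly optimal bounds for them are due to Bisht et al. [6]. Argyros and D'Antoni [3] obtained a learner for deterministic SFAs from any learner for their predicates. Recent work addresses SFAs over the rationals [11], symbolic Mealy automata [14], and SMT-based learning of WFAs [8].

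For SWFAs over a field, the best bound known to us is that of Suzuki, Hendrian, Yoshinaka and Shinohara [19], which is Theorem 4.2 of Suzuki's thesis [18]. Suppose that a given learner identifies each linear combination of the target's guard functions with $\mathcal M$ MQs and $\mathcal E$ EQs. Their algorithm learns a target with $n$ states, from counterexamples of length at most $m$, using

$$O(n^3\mathcal E)\text{ EQs}\quad\text{and}\quad O\big(n^4\mathcal M+n^4\mathcal E(n+\log m)\big)\text{ MQs}.$$

In the experiments of [18], the number of EQs grew only about linearly in $n$. Suzuki attributed this to "counterexample sharing": one letter often happened to refute many guard hypotheses at once.

We propose an algorithm that forces such sharing in the worst case. Over every field and for every fixed $\delta>0$, it uses

$$O(n\mathcal E)\text{ EQs}\quad\text{and}\quad O\big(n^{2+\delta}(\mathcal M+\mathcal E)+n^2\mathcal E\log m\big)\text{ MQs}.$$

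If a further factor $\log n$ is allowed in the EQs, the number of MQs becomes $n^2(\mathcal M+\mathcal E)$ up to logarithmic factors. Over an infinite field, $(1+\delta)n\mathcal E+1$ EQs and polynomially many MQs suffice (Theorem 4.5).

The algorithm never restarts a guard learner. It runs guard learners on redundant linear combinations of the unknown functions, chosen to form an error-correcting code. If their hypotheses violate a linear relation of the code, a counterexample for one of them is found without an EQ. Otherwise every wrong letter refutes a large share of them. Looking for a violated relation costs no query. Computationally it needs the zero-checking procedure that [18] assumes for minimization, though not for learning. We also give a version without that procedure, which still improves both bounds of [18, 19].

We then prove lower bounds. A general learning method with polynomially many MQs needs $\Omega(n\mathcal E)$ EQs, and it needs $(1-o(1))n\mathcal E$ of them when $n$ and $\mathcal E/n$ tend to infinity (Theorem 5.3). A standard argument shows that the terms $n^2\mathcal M$ and $n^2\mathcal E$ are also unavoidable.

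Several ingredients come from earlier work. Simulating a teacher for guard learners is the idea of [3, 19], and our binary search on counterexamples follows [17, 6]. Training one learner per coordinate of a code goes back to Dietterich and Bakiri [7] in multiclass classification. Our sparse codes treat each range of Hamming weights separately, as do the range detectors of Gál et al. [10]. The EQ lower bound combines a chain of hidden passwords, familiar from lower bounds for finite automata [4], with a device inspired by the cheat sheets of Aaronson et al. [1].

# Chapter 2. Preliminaries

## 2.1 Notation

We fix a field $\mathbb F$. We write $\Sigma$ for the alphabet, $\epsilon$ for the empty string, and $[N]$ for $\{1,\dots,N\}$. Logarithms are binary, and inside asymptotic bounds they are taken to be at least 1.

The *support* of $r\in\mathbb F^N$ is the set of indices $i$ with $r[i]\ne0$, and $|r|$ is its cardinality. We put $r\cdot y=\sum_i r[i]y[i]$. The indicator vector of $D\subseteq[N]$ is $\mathbf 1_D$, and the $i$-th unit vector is $\mathbf 1_i$.

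Suppose that each of at least $L$ successive trials succeeds with probability at least $1/2$, whatever the earlier outcomes. Comparison with the binomial distribution and Hoeffding's inequality [13] give

$$\Pr[\text{fewer than }L/4\text{ trials succeed}]\le\exp(-L/8).\tag{2.1}$$

## 2.2 Symbolic Weighted Finite Automata

Let $\mathscr G\subseteq\mathbb F^\Sigma$ be a class of guard functions.

**Definition 2.1.** An *SWFA* over $\mathscr G$ is a tuple $\mathcal A=(\mathscr G,Q,\vec\alpha,\vec\beta,\Delta)$ with a finite state set $Q$, vectors $\vec\alpha,\vec\beta\in\mathbb F^Q$, and a matrix $\Delta\in\mathscr G^{Q\times Q}$. Evaluating the entries of $\Delta$ at $x\in\Sigma$ gives a matrix $\Delta_x$, and we put $\Delta_{x_1\cdots x_l}=\Delta_{x_1}\cdots\Delta_{x_l}$. The SWFA represents the series $f_{\mathcal A}(w)=\vec\alpha^\top\Delta_w\vec\beta$. Such a series is called *$\mathscr G$-recognizable*.

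We use the two assumptions of [18].

**Assumption 1.** *Linear combinations of members of $\mathscr G$ belong to $\mathscr G$.*

**Assumption 2.** *Given $g\in\mathscr G$, one can find a letter $x$ with $g(x)\ne0$, or decide that none exists.*

As in the minimization algorithm of [18], we take linear combinations to be computable. Assumption 2 will be applied only to functions the learner already knows, so it affects effectiveness and not query counts. Any procedure that answers EQs on SWFAs over $\mathscr G$ provides it: compare a single edge labeled $g$ with the zero series.

The *Hankel matrix* of $f:\Sigma^*\to\mathbb F$ is given by $\mathbf H_f[p,s]=f(ps)$. Its block with rows $P$ and columns $S$ is $\mathbf H_{(P,S)}$. The following extends a theorem of Fliess [9].

**Theorem 2.2** ([18, Theorem 3.15]). *If $f$ is $\mathscr G$-recognizable, then $\operatorname{rank}(\mathbf H_f)$ is finite and equals the least number of states of an SWFA over $\mathscr G$ representing $f$.*

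Following [18], let $\mathscr G_f\subseteq\mathscr G$ be the linear span of the guard functions of a minimal SWFA for $f$. We call the functions $x\mapsto f(pxs)$ on $\Sigma$, for $p,s\in\Sigma^*$, the *slices* of $f$.

**Lemma 2.3.** *The space $\mathscr G_f$ is the span of the slices of $f$. It is contained in the span of the guard functions of any SWFA representing $f$.*

Proof: For any SWFA representing $f$, the equation $f(pxs)=(\vec\alpha^\top\Delta_p)\Delta_x(\Delta_s\vec\beta)$ expresses each slice as a linear combination of its guard functions.

Now let the SWFA be minimal, with $n$ states, and choose a non-singular $n\times n$ block $\mathbf H_{(P,S)}$. Let $U$ have rows $\vec\alpha^\top\Delta_p$ for $p\in P$, and let $V$ have columns $\Delta_s\vec\beta$ for $s\in S$. Both are invertible because $UV=\mathbf H_{(P,S)}$. The entries of $U\Delta V$ are slices, so those of $\Delta$ are linear combinations of slices. ■

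# Chapter 3. Splittable Codes

This chapter constructs the codes that tell our algorithm which linear combinations to learn.

## 3.1 Definition

**Definition 3.1.** A *splittable code* of dimension $N$ is a finite set $R$ of nonzero vectors in $\mathbb F^N$, together with real weights $\omega(r)\ge0$ for $r\in R$, satisfying two conditions.

- **(C1)** $R$ contains all unit vectors. Every other $r\in R$ has a designated *splitting* $r=\xi'r'+\xi''r''$, where $\xi',\xi''\in\mathbb F\setminus\{0\}$ and $r',r''\in R$ have disjoint supports. We order the parts so that $|r'|\le|r''|$.
- **(C2)** For every nonzero $y\in\mathbb F^N$, the vectors $r\in R$ with $r\cdot y\ne0$ have total weight at least 1.

The *mass* of the code is $\kappa=\sum_{r\in R}\omega(r)$, and its *size* is $W=\sum_{r\in R}|r|$.

The mass will govern the number of EQs, and the size will govern the number of MQs. When a construction gives weight to the same vector several times, the weights are added. Vectors given no weight have weight 0.

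## 3.2 Basic Constructions

The unit vectors, each with weight 1, form the *trivial code*. It has $\kappa=W=N$ and no splittings. Reed–Solomon codes [16] bring the mass close to 1.

**Lemma 3.2.** *If $\mathbb F$ is infinite and $0<\delta\le1$, there is a splittable code of dimension $N$ with $\kappa\le1+\delta$ and $W=O(\delta^{-1}N^2\log N)$.*

Proof: Choose a set $\Xi$ of $L=\lceil(1+1/\delta)N\rceil$ nonzero field elements. Halve $[N]$ recursively into intervals, down to singletons. For each of these intervals $I$, including $[N]$, and each $\xi\in\Xi$, put

$$r_{I,\xi}=\sum_{i\in I}\xi^{\,i-\min I}\mathbf 1_i$$

into $R$. Singletons give the unit vectors. If $I$ has left half $I'$ and right half $I''$, then $r_{I,\xi}=r_{I',\xi}+\xi^{|I'|}r_{I'',\xi}$. This proves (C1), and $W\le LN(\lceil\log N\rceil+1)$.

Give each $r_{[N],\xi}$ weight $1/(L-N)$. For $y\ne0$, the value $r_{[N],\xi}\cdot y$ is a nonzero polynomial in $\xi$ of degree less than $N$, so (C2) holds. The mass is $L/(L-N)\le1+\delta$. ■

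## 3.3 Codes of Nearly Linear Size

**Theorem 3.3.** *Let $N\ge2$, let $d=\lceil\log N\rceil$, and let $\sigma\in[d]$. Over every field there is a splittable code of dimension $N$ with*

$$\kappa\le64\lceil d/\sigma\rceil\quad\text{and}\quad W=O(2^\sigma Nd^2).$$

*Such a code can be sampled in time polynomial in $N$, with probability at most $N^{-17}$ that (C2) fails.*

Proof: Put $b=2^\sigma$ and $T=2^{11}bd$. For each $t\in[T]$, give each $i\in[N]$ a label of $2d$ bits. The first $d$ bits are uniformly random, with all choices independent. The last $d$ bits are the binary expansion of $i-1$. For a bit string $u$ of length at most $2d$, let $D_{t,u}$ be the set of indices whose $t$-th label begins with $u$. Let $R$ consist of the indicator vectors of the nonempty sets $D_{t,u}$.

For fixed $t$ the labels are distinct, so all unit vectors occur. If $|D_{t,u}|\ge2$, let $u'$ be the longest common prefix of the labels of its members. Then $D_{t,u}$ is the disjoint union of the nonempty sets $D_{t,u'0}$ and $D_{t,u'1}$. Hence (C1) holds. Moreover, $W\le TN(2d+1)$.

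A *level* is a multiple $j$ of $\sigma$ with $0\le j<d$. For a level $j$, put $K=2^j$ and call the $TK$ pairs $(t,u)$ with $|u|=j$ its *cells*. The *test* of a cell is the vector $\mathbf 1_{D_{t,u0}}$. Each cell gives weight $64/(TK)$ to its test, if the test is nonzero. There are $\lceil d/\sigma\rceil$ levels, so the bound on $\kappa$ holds.

Every nonzero $y$ satisfies $K\le|y|\le bK$ for some level. Thus (C2) follows if every level has this property:

$(\ast)$ For every $y$ with $K\le|y|\le bK$, at least $TK/64$ cells have a test that is not orthogonal to $y$.

We fix a level $j$ and prove in three steps that $(\ast)$ is likely.

*Step 1: large sets meet many cells.* Say that a set $A$ *meets* the cell $(t,u)$ if $A\cap D_{t,u}\ne\varnothing$. Fix $A\subseteq[N]$ with $|A|=K$. For each $t$, expose the first $j$ label bits of $\lceil K/2\rceil$ members of $A$, one member at a time. Before each exposure, fewer than $K/2$ of the $K$ prefixes have appeared for this $t$. A new cell is therefore met with probability at least $1/2$.

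By (2.1), $A$ meets fewer than $TK/8$ cells with probability at most $\exp(-TK/16)$. There are at most $2^{dK}$ choices of $A$. Hence, except with probability $2^{dK}\exp(-128bdK)\le2^{-18d}$, every set with at least $K$ elements meets at least $TK/8$ cells.

Condition on the first $j$ bits of all labels, and assume that this event holds. The sets $D_{t,u0}$ are now independent, uniformly random subsets of the sets $D_{t,u}$.

*Step 2: finitely many representatives.* Since $\mathbb F$ may be infinite, we cannot take a union bound over all $y$. Instead, fix a set $A$ with $K\le|A|\le bK$ and a set $J$ of at most $bK$ cells. Expose the tests of the cells in $J$. If some vector with support exactly $A$ is orthogonal to all these tests, choose one such vector $y_{A,J}$, by a rule depending only on $A$ and the exposed tests.

At least $TK/8-bK\ge TK/16$ cells outside $J$ are met by $A$. In each of them, flipping bit $j+1$ of the label of one member of $A$ changes the inner product of the test with $y_{A,J}$. These inner products are therefore independent, and each is nonzero with probability at least $1/2$. By (2.1), fewer than $TK/64$ of them are nonzero with probability at most

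$$\exp(-TK/128)=\exp(-16bdK)\le2^{-23bdK}.$$

Since $b\le2^d$ and $d,K\le2^{d-1}$, we have $TK+1\le2^{13d}$. The number of pairs $(A,J)$ is thus at most $N^{bK}(TK+1)^{bK}\le2^{14bdK}$. Except with probability $2^{-9bdK}\le2^{-18d}$, every $y_{A,J}$ that is defined satisfies the conclusion of $(\ast)$.

*Step 3: all vectors.* Assume the events of Steps 1 and 2. Let $y$ have support $A$ with $K\le|A|\le bK$, and let $Z$ be the set of cells whose tests are orthogonal to $y$. Restrict these tests to the coordinates in $A$, and choose $J\subseteq Z$ with $|J|\le|A|$ whose restricted tests span all of them.

The vector $y$ shows that $y_{A,J}$ is defined. This vector has support $A$ and is orthogonal to the tests of $J$, so it is orthogonal to all tests of $Z$. By Step 2, at least $TK/64$ cells lie outside $Z$. This proves $(\ast)$.

Summing over the levels, the failure probability is at most $2d\cdot2^{-18d}\le N^{-17}$. ■

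Condition (C2) says that every $Z\subseteq R$ whose complement has weight less than 1 spans $\mathbb F^N$. This can be checked by finitely many rank computations, so a valid code can also be found deterministically by exhaustive search.

# Chapter 4. Query Learning of Symbolic Weighted Finite Automata

## 4.1 Problem Setup

The target is a $\mathscr G$-recognizable series $f_*$, and $n=\operatorname{rank}(\mathbf H_{f_*})$. An MQ on $w$ returns $f_*(w)$. An EQ on an SWFA $\mathcal H$ returns "yes" if $f_{\mathcal H}=f_*$, and otherwise returns an arbitrary string on which they differ. The longest such counterexample has length $m$. The zero series is learned by our first EQ, so the bounds are stated for $n\ge1$.

We are given a MAT learner $\Lambda$ for $\mathscr G$, with hypotheses in $\mathscr G$. Its queries are called $\mathscr G$-MQs and $\mathscr G$-EQs. As in [18], $\mathcal M$ and $\mathcal E$ bound their numbers on every target in $\mathscr G_{f_*}$, whichever valid counterexamples are supplied. The final, successful $\mathscr G$-EQ is counted, so a run of $\Lambda$ receives at most $\mathcal E-1$ counterexamples. If the cost of $\Lambda$ depends on the size of its counterexamples, then $\mathcal M$ and $\mathcal E$ are evaluated at the largest letter supplied to it, including those found by Assumption 2.

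## 4.2 Query Learning Algorithm

For each $j\ge1$, fix a splittable code $(R_j,\omega_j)$ of dimension $2j-1$, with mass $\kappa_j$ and size $W_j$. The $j$-th code is needed only when the $j$-th state is found, so $n$, $\mathcal M$ and $\mathcal E$ need not be known.

The algorithm maintains $P=\{p_1,\dots,p_k\}$ and $S=\{s_1,\dots,s_k\}$ such that $p_1=\epsilon$ and $H=\mathbf H_{(P,S)}$ is non-singular. For a string $w$, define a row vector and a column vector by

$$\operatorname{row}(w)=(f_*(ws))_{s\in S},\qquad\operatorname{col}(w)=(f_*(pw))_{p\in P}.$$

Each is obtained by $k$ MQs.

The algorithm of [18, 19] learns the entries of a transition matrix, and these change whenever a state is added. We learn the slices $x\mapsto f_*(pxs)$, which do not change. *Batch $j$* consists of the $2j-1$ pairs $(p_i,s_{i'})$ with $\max(i,i')=j$, in a fixed order. Let $\vec g_j(x)\in\mathbb F^{2j-1}$ list the values $f_*(pxs)$ over the pairs $(p,s)$ of this batch.

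For each $r\in R_j$, an instance $\Lambda^{(j,r)}$ of $\Lambda$ learns the function

$$g_{j,r}(x)=r\cdot\vec g_j(x).$$

This function lies in $\mathscr G_{f_*}$ by Lemma 2.3, and one value of it costs $|r|$ MQs. To *run* an instance means to answer its $\mathscr G$-MQs until it asks a $\mathscr G$-EQ. The instance then waits, and its hypothesis is denoted by $h_{j,r}$. To *refute it by $x$* means to answer the waiting query with $x$ and run it again.

Each pair $(p,s)\in P\times S$ corresponds to a unit vector of its batch. Let $\Gamma[p,s]$ be the current hypothesis of the instance for that unit vector, and let $\Gamma_x$ be $\Gamma$ evaluated at $x$. Our hypothesis is

$$\mathcal H=(\mathscr G,P,\vec\alpha,\vec\beta,\Delta),\qquad\vec\alpha=(1,0,\dots,0)^\top,\quad\vec\beta=\operatorname{col}(\epsilon),\quad\Delta=\Gamma H^{-1}.\tag{4.1}$$

It is an SWFA over $\mathscr G$ by Assumption 1.

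To analyze a counterexample $c=x_1\cdots x_l$, we use the values

$$\theta_i=\vec\alpha^\top\Delta_{x_1\cdots x_i}\operatorname{col}(x_{i+1}\cdots x_l)\qquad(0\le i\le l).\tag{4.2}$$

Algorithms 1–4 give the whole procedure.

**Algorithm 1: SWFA learning algorithm**

1. Ask an EQ on the SWFA with no states, and return it if the answer is "yes". Otherwise let $c$ be the counterexample.
2. Set $k\leftarrow0$ and call add_state$(\epsilon,c)$.
3. Ask an EQ on the hypothesis (4.1), and return it if the answer is "yes".
4. Call process_counterexample on the counterexample, and go to Line 3.

**Algorithm 2: add_state$(u,v)$**

1. Set $k\leftarrow k+1$, $p_k\leftarrow u$ and $s_k\leftarrow v$.
2. Obtain the new entries of $H$ and $\vec\beta$ by MQs.
3. Create and run $\Lambda^{(k,r)}$ for every $r\in R_k$.
4. Call reconcile$(k)$.

**Algorithm 3: reconcile$(j)$**

1. Using Assumption 2, look for a splitting $r=\xi'r'+\xi''r''$ in $R_j$ and a letter $x$ with $h_{j,r}(x)\ne\xi'h_{j,r'}(x)+\xi''h_{j,r''}(x)$. Return if there is none.
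2. Obtain $g_{j,r'}(x)$. If it differs from $h_{j,r'}(x)$, refute $\Lambda^{(j,r')}$ by $x$ and go to Line 1.
3. Obtain $g_{j,r''}(x)$. If it differs from $h_{j,r''}(x)$, refute $\Lambda^{(j,r'')}$ by $x$ and go to Line 1.
4. Refute $\Lambda^{(j,r)}$ by $x$ and go to Line 1.

**Algorithm 4: process_counterexample$(x_1\cdots x_l)$**

1. Find $i$ with $\theta_{i-1}\ne\theta_i$ by binary search. Set $x\leftarrow x_i$ and $v\leftarrow x_{i+1}\cdots x_l$.
2. Choose $p\in P$ with $f_*(pxv)\ne\Gamma_x[p,\cdot]H^{-1}\operatorname{col}(v)$, and obtain $\operatorname{row}(px)$.
3. If $\operatorname{row}(px)=\Gamma_x[p,\cdot]$, call add_state$(px,v)$ and return.
4. Choose $s\in S$ with $f_*(pxs)\ne\Gamma_x[p,s]$. Let $j$ be the batch of $(p,s)$, and obtain $\vec g_j(x)$.
5. For each $r\in R_j$ with $h_{j,r}(x)\ne r\cdot\vec g_j(x)$, refute $\Lambda^{(j,r)}$ by $x$.
6. Call reconcile$(j)$.

We call an execution of Lines 4–6 of Algorithm 4 a *repair* of batch $j$.

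## 4.3 Correctness and Query Complexity

The first lemma shows that every counterexample leads to a new state or to a repair.

**Lemma 4.1.** *The choices in Algorithm 4 are always possible, and $H$ remains non-singular. Apart from running instances and calling reconcile, each counterexample is processed with $O(n\log m)$ MQs.*

Proof: Initially $H=(f_*(c))$ with $f_*(c)\ne0$. For a later counterexample $c$, we have $\theta_0=f_*(c)$ because $p_1=\epsilon$, and $\theta_l=f_{\mathcal H}(c)$. Thus $\theta_0\ne\theta_l$. By keeping an interval whose endpoints have different values, binary search finds $i$ with $O(\log m)$ evaluations of (4.2). Each evaluation costs $k$ MQs. Since

$$0\ne\theta_{i-1}-\theta_i=\vec\alpha^\top\Delta_{x_1\cdots x_{i-1}}\big(\operatorname{col}(xv)-\Gamma_xH^{-1}\operatorname{col}(v)\big),$$

the vector in parentheses has a nonzero entry. Its index is a valid choice of $p$.

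If the test in Line 3 fails, the string $s$ of Line 4 exists. If it succeeds, the enlarged Hankel block has determinant

$$\det\begin{pmatrix}H&\operatorname{col}(v)\\ \operatorname{row}(px)&f_*(pxv)\end{pmatrix}=\det(H)\,\big(f_*(pxv)-\operatorname{row}(px)H^{-1}\operatorname{col}(v)\big)\ne0.$$

In particular $px\notin P$ and $v\notin S$, and $k\le n$ holds throughout. The remaining steps use $O(k)$ MQs. ■

The next lemma bounds the cost of the guard learners. It relies on Algorithm 3 testing the smaller part of a splitting first.

**Lemma 4.2.** *Every answer given to an instance is valid. Over the whole execution, running the instances of batch $j$ and calling reconcile$(j)$ cost at most $(\mathcal M+2(\mathcal E-1))W_j$ MQs. Every call of reconcile$(j)$ terminates, and on its return*

$$h_{j,r}=\sum_{i=1}^{2j-1}r[i]\,h_{j,\mathbf 1_i}\qquad\text{for all }r\in R_j.\tag{4.3}$$

Proof: Only the answer in Line 4 of Algorithm 3 is not checked directly. When that line is reached, $h_{j,r'}$ and $h_{j,r''}$ are correct at $x$. Therefore

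$$g_{j,r}(x)=\xi'h_{j,r'}(x)+\xi''h_{j,r''}(x)\ne h_{j,r}(x),$$

so $x$ is a valid counterexample.

Consequently, each instance asks at most $\mathcal M$ $\mathscr G$-MQs and is refuted at most $\mathcal E-1$ times. The $\mathscr G$-MQs of the batch cost at most $\mathcal MW_j$ MQs. Each iteration of Algorithm 3 that does not return refutes an instance, which proves termination.

We charge the MQs for obtaining values in Lines 2 and 3 to the instance refuted in that iteration. If this is $\Lambda^{(j,r')}$, the charge is $|r'|$. Otherwise it is $\Lambda^{(j,r'')}$ or $\Lambda^{(j,r)}$, and the charge is $|r'|+|r''|=|r|\le2|r''|$. In every case an instance pays at most twice the support size of its own vector. The charges sum to at most $2(\mathcal E-1)W_j$.

On return, $h_{j,r}=\xi'h_{j,r'}+\xi''h_{j,r''}$ holds for every splitting. Induction on $|r|$ using (C1) gives (4.3). ■

Equation (4.3) is what guarantees that counterexamples are shared.

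**Lemma 4.3.** *Batch $j$ is repaired at most $\kappa_j(\mathcal E-1)$ times.*

Proof: Let $\nu(r)$ be the number of times $\Lambda^{(j,r)}$ has been refuted so far, and put

$$\Phi=\sum_{r\in R_j}\omega_j(r)\nu(r).$$

This quantity starts at 0, never decreases, and never exceeds $\kappa_j(\mathcal E-1)$.

Every change to batch $j$ is followed by a return from reconcile$(j)$ before the next EQ. Hence (4.3) holds when a repair begins. For the letter $x$ of the repair, define $y[i]=\vec g_j(x)[i]-h_{j,\mathbf 1_i}(x)$. Line 4 of Algorithm 4 ensures $y\ne0$, and (4.3) gives

$$g_{j,r}(x)-h_{j,r}(x)=r\cdot y\qquad\text{for all }r\in R_j.$$

Line 5 therefore refutes every instance with $r\cdot y\ne0$. By (C2), the repair increases $\Phi$ by at least 1. ■

**Proposition 4.4.** *Algorithm 1 returns a minimal SWFA for $f_*$. It asks at most*

$$X=n+1+(\mathcal E-1)\sum_{j=1}^n\kappa_j$$

*EQs and at most $(\mathcal M+2(\mathcal E-1))\sum_{j=1}^nW_j+O(Xn\log m)$ MQs.*

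Proof: Each unsuccessful EQ adds a state or causes a repair. At most $n$ states are added by Lemma 4.1, and Lemma 4.3 bounds the repairs. All subroutines terminate by Lemma 4.2, so one of the first $X$ EQs succeeds. The output has at most $n$ states and is minimal by Theorem 2.2. Lemmas 4.1 and 4.2 account for all MQs. ■

Inserting the codes of Chapter 3 gives our main result.

**Theorem 4.5.** *Fix $0<\delta\le1$. A minimal SWFA for $f_*$ can be learned using $\Lambda$ within each of the following pairs of bounds. The hidden constants depend only on $\delta$.*

- *(a) Over any field: $O(n\mathcal E)$ EQs and $O\big(n^{2+\delta}(\mathcal M+\mathcal E)+n^2\mathcal E\log m\big)$ MQs.*
- *(b) Over any field: $O(n\mathcal E\log n)$ EQs and $O\big(n^2(\mathcal M+\mathcal E)\log^2n+n^2\mathcal E\log n\log m\big)$ MQs.*
- *(c) Over any infinite field: $(1+\delta)n\mathcal E+1$ EQs and $O\big(n^3(\mathcal M+\mathcal E)\log n+n^2\mathcal E\log m\big)$ MQs.*
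- *(d) Over any field, without Assumption 2: $n^2(\mathcal E-1)+n+1$ EQs and $O\big(n^2\mathcal M+(n^2+n^3(\mathcal E-1))\log m\big)$ MQs.*

Proof: We apply Proposition 4.4, always taking the trivial code for $j=1$. For $j\ge2$, let $d=\lceil\log(2j-1)\rceil$.

For (a), use Theorem 3.3 with $\sigma=\lceil\delta d/2\rceil$. Then $\kappa_j\le64\lceil2/\delta\rceil$ and $W_j=O(j^{1+\delta/2}\log^2j)=O(j^{1+\delta})$.

For (b), use Theorem 3.3 with $\sigma=1$. Then $\kappa_j=O(\log j)$ and $W_j=O(j\log^2j)$.

For (c), use Lemma 3.2. Then $\kappa_j\le1+\delta$ and $W_j=O(j^2\log j)$.

For (d), use trivial codes, for which $\sum_j\kappa_j=\sum_jW_j=n^2$. They have no splittings, so Algorithm 3 returns without a zero check. ■

These are worst-case bounds for deterministic reductions, since finding the codes costs no query. In (a) and (b), exhaustive search can be avoided by sampling each code in polynomial time. All sampled codes are then valid except with probability $\sum_{j\ge2}(2j-1)^{-17}<10^{-8}$. Even if (C2) fails, the algorithm terminates with a correct output, because every repair refutes at least one instance.

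Table 4.1 compares the results. The notation $\tilde O$ hides factors logarithmic in $n$ and $m$.

Table 4.1: Query complexities of learning SWFAs

| | EQ | MQ |
|---|---|---|
| Suzuki et al. [18, 19] | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E(n+\log m))$ |
| Theorem 4.5 (a) | $O(n\mathcal E)$ | $\tilde O(n^{2+\delta}(\mathcal M+\mathcal E))$ |
| Theorem 4.5 (b) | $O(n\mathcal E\log n)$ | $\tilde O(n^2(\mathcal M+\mathcal E))$ |
| Theorem 4.5 (c) | $(1+\delta)n\mathcal E+1$ | $\tilde O(n^3(\mathcal M+\mathcal E))$ |
| Theorem 4.5 (d) | $O(n^2\mathcal E)$ | $O(n^2\mathcal M+n^3\mathcal E\log m)$ |

**Example 1.** Over a finite alphabet, $\Lambda$ may query every letter, so $\mathcal M=|\Sigma|$ and $\mathcal E=1$. Part (d) gives $n+1$ EQs and $O(n^2|\Sigma|+n^2\log m)$ MQs, recovering the bounds for WFAs in [6].

**Example 2.** Consider step functions on the integers with $L$ borders in total, each of absolute value at most $B$. Example 3 of [18] gives $\mathcal M=O(L\log B)$ and $\mathcal E=O(L)$. Part (a) lowers the number of EQs from $O(n^3L)$ to $O(nL)$. It lowers the number of MQs from $O(n^4L(n+\log B+\log m))$ to $O(n^2L(n^\delta\log B+\log m))$.

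# Chapter 5. Lower Bounds for Query Learning

## 5.1 Problem Setup

A *learning method* over $\mathbb F$ assigns to each triple $(\Sigma,\mathscr G,\Lambda)$ a learner for the $\mathscr G$-recognizable series. The learner may be randomized, has unlimited computing power, and may use $\Lambda$ in any way or ignore it. Its hypotheses may be arbitrary functions on $\Sigma^*$. With probability 1, it must end with a successful EQ.

For a positive integer $\gamma$, the method has *degree $\gamma$* if, at every moment of every run, it has asked at most $(n+\mathcal M+\mathcal E+m+1)^\gamma$ MQs. Here $m$ is the length of the longest counterexample so far. Each algorithm of Theorem 4.5 has finite degree.

The results below concern bounds in terms of $n$, $\mathcal M$ and $\mathcal E$ that hold for all guard learners. Particular guard classes may admit fewer queries. We use only finite alphabets with $\mathscr G=\mathbb F^\Sigma$, so Assumptions 1 and 2 hold.

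## 5.2 Equivalence Queries

We build a target with $k$ guard functions that must be discovered in order. Each contains a description of the earlier ones. A linear combination of them is then as easy to learn as a single one, but an SWFA learner reaches each description too late to benefit from it.

Let $k,e,c,t$ be positive integers and put $\ell=ct$. The alphabet is the disjoint union of

- a set $A$ of $2^t$ letters,
- *flags* $\sharp_1,\dots,\sharp_k$,
- sets $B_{i,j}$ for $i\in[k]$ and $j\in[e-1]$, each a copy of $\{0,1\}^\ell$,
- sets $C_i$ for $i\in[k]$, where $C_i$ has $(i-1)(e-1)\ell$ letters in a fixed order.

A target is specified by *passwords* $w_i\in A^c$ and letters $z_{i,j}\in B_{i,j}$. We call these $ke$ objects *secrets* and order them as

$$w_1,z_{1,1},\dots,z_{1,e-1},\ w_2,z_{2,1},\dots,z_{2,e-1},\ \dots$$

Each secret has $2^\ell$ possible values.

Define $g_i:\Sigma\to\{0,1\}$ as follows. It is 1 on $\sharp_i$ and on $z_{i,1},\dots,z_{i,e-1}$. Its values on $C_i$ list the bits of all $z_{i',j}$ with $i'<i$. It is 0 elsewhere. The target is

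$$f(w_1\cdots w_i\,x)=g_i(x)\qquad(i\in[k],\ x\in\Sigma),$$

with $f=0$ on all other strings. Let $\mathcal F$ be the family of these targets.

**Lemma 5.1.** *Every $f\in\mathcal F$ has rank at most $ck+2$. There are learners $\Lambda_1$ and $\Lambda_2$ for $\mathbb F^\Sigma$ with the following bounds on $\mathscr G_f$, for every $f\in\mathcal F$:*

$$\Lambda_1:\quad\mathcal E\le e,\qquad\mathcal M\le2^t+k^2e(\ell+1);$$

$$\Lambda_2:\quad\mathcal E\le e+ck,\qquad\mathcal M\le ck+k^2e(\ell+1).$$

Proof: Take a path of $ck+1$ states that reads $w_1\cdots w_k$, and one additional final state. Connect the state reached by $w_1\cdots w_i$ to the final state by an edge labeled $g_i$. This SWFA represents $f$. By Lemma 2.3, every $g\in\mathscr G_f$ has the form

$$g=g_0+\sum_{i=1}^ka_ig_i,$$

where $g_0$ vanishes outside the at most $ck$ letters occurring in the passwords.

The learner $\Lambda_2$ first queries all flags and all letters of $C_1,\dots,C_k$. If some flag has a nonzero value, it takes the largest $i$ for which $\sharp_i$ does. It reads the values on $C_i$ as bits, with nonzero meaning 1, and queries the letters these bits describe. From then on, it proposes the function that has the observed values on the queried letters and is 0 elsewhere, and it queries each counterexample. Since $\Sigma$ is finite, it learns every member of $\mathbb F^\Sigma$. The learner $\Lambda_1$ does the same after first querying all of $A$.

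For $g$ as above, $g(\sharp_i)=a_i$, and $g$ agrees with $a_ig_i$ on $C_i$. If $i$ is the largest index with $a_i\ne0$, the learner therefore decodes and queries all $z_{i',j}$ with $i'<i$. Every counterexample must then be one of $z_{i,1},\dots,z_{i,e-1}$ or, for $\Lambda_2$ only, a letter of a password. If all $a_i$ vanish, only the latter kind can occur. No counterexample occurs twice, which gives the bounds on $\mathcal E$. Outside $A$, at most $k+k^2(e-1)\ell+k(e-1)\le k^2e(\ell+1)$ letters are queried. ■

**Lemma 5.2.** *Suppose that, on targets in $\mathcal F$, a learner asks at most $T$ MQs as long as all counterexamples have length at most $ck+1$. Then for some $f\in\mathcal F$ and some teacher, it asks more than $ke$ EQs with probability at least $1-(T+ke)2^{-\ell}$.*

Proof: Choose the secrets independently and uniformly. At *stage* $\nu$, where $0\le\nu<ke$, call the first $\nu$ secrets *open* and the others *hidden*. Obtain $f_\nu$ from $f$ by setting the value of $w_1\cdots w_ix$ to 0 whenever $w_i$ is hidden or $x$ is a hidden letter $z_{i,j}$. The values of $g_i$ on $C_i$ describe only secrets preceding $w_i$. Hence $f_\nu$ is determined by the open secrets.

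For every fixed string $w$,

$$\Pr[f(w)\ne f_\nu(w)\mid\text{the open secrets}]\le2^{-\ell}.\tag{5.1}$$

Indeed, a difference requires $|w|=ci+1$ for some $i\in[k]$. If $w_i$ is hidden, it also requires the $i$-th block of $c$ letters in $w$ to equal $w_i$. If $w_i$ is open, it requires the last letter of $w$ to be the hidden secret of the set $B_{i,j}$ containing that letter. In either case, one hidden secret must take one specified value.

Associate a set of strings with stage $\nu$ by

$$Y_\nu=\begin{cases}\{w_1\cdots w_{i-1}\,w\,\sharp_i\mid w\in A^c\}&\text{if the next secret is }w_i,\\ \{w_1\cdots w_i\,z\mid z\in B_{i,j}\}&\text{if the next secret is }z_{i,j}.\end{cases}$$

This set has $2^\ell$ elements and is determined by the open secrets. The series $f$ is 1 on exactly one string $y_\nu\in Y_\nu$ and is 0 on the others. Given the open secrets, $y_\nu$ is uniform in $Y_\nu$.

Consider the following simulated teacher, which starts at stage 0. At stage $\nu$ it answers MQs according to $f_\nu$. On an EQ whose hypothesis vanishes on $Y_\nu$, it returns $y_\nu$. On any other EQ, it returns the first string of $Y_\nu$, in a fixed order, on which the hypothesis is nonzero. After each EQ it moves to the next stage. We stop the simulation when $ke$ EQs have been answered, or when the learner attempts an MQ beyond the first $T$.

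The queries of stage $\nu$ are determined by the learner's random choices and the first $\nu$ secrets. By (5.1), each answer to an MQ is invalid for $f$ with probability at most $2^{-\ell}$. An EQ answer of the first kind is always valid. One of the second kind is invalid only if it equals $y_\nu$, which has probability $2^{-\ell}$. Thus all answers are valid with probability at least $1-(T+ke)2^{-\ell}$.

By averaging, the same bound holds for some fixed $f$. Let the real teacher for $f$ follow the simulation as long as its answers are valid. When they all are, every counterexample has length at most $ck+1$, so the learner cannot exceed $T$ MQs during the simulation. It cannot end either, as it has not received "yes". It therefore receives $ke$ counterexamples and must ask another EQ. ■

**Theorem 5.3.** *Consider a learning method of degree $\gamma$ over any field, and integers $n_0\ge3$ and $\mathcal E_0\ge1$. There are a finite alphabet, a guard learner, a target with $n\le n_0$ and $\mathcal E\le\mathcal E_0$, and a teacher, such that with probability at least $1/2$ the method asks more than*

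$$\max\left\{\left\lfloor\frac{n_0-2}{\gamma+1}\right\rfloor\mathcal E_0,\ \ (n_0-2)(\mathcal E_0-n_0+2)\right\}$$

*EQs.*

Proof: We treat each term separately. We may assume that the term is positive, since one EQ is always needed. All parameters other than $t$ stay fixed.

For the first term, take $c=\gamma+1$, $k=\lfloor(n_0-2)/c\rfloor$, $e=\mathcal E_0$ and $\Lambda=\Lambda_1$. By Lemma 5.1, we have $n\le n_0$ and $\mathcal E\le\mathcal E_0$, and the hypothesis of Lemma 5.2 holds with $T=O(2^{\gamma t})$. Here $2^\ell=2^{(\gamma+1)t}$.

For the second term, take $c=1$, $k=n_0-2$, $e=\mathcal E_0-k$ and $\Lambda=\Lambda_2$. Again $n\le n_0$ and $\mathcal E\le\mathcal E_0$. Now $T=O(t^\gamma)$ and $2^\ell=2^t$.

In both cases $(T+ke)2^{-\ell}\le1/2$ for large $t$, and $ke$ is the term in question. ■

The first term shows that the EQ bound of Theorem 4.5 (a) is optimal up to a constant factor. The second term is $(1-o(1))n_0\mathcal E_0$ when $n_0$ and $\mathcal E_0/n_0$ tend to infinity. Hence the factor $1+\delta$ in Theorem 4.5 (c) cannot be replaced by a constant below 1.

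## 5.3 Membership Queries

Lower bounds of the following kind are known for weighted automata [6, 15]. We include the short argument to express the bound in our parameters.

**Proposition 5.4.** *For all $k,\mu\ge1$, every deterministic learner over an alphabet of $\mu+1$ letters asks at least $k^2\mu$ queries in total on some target of rank at most $2k$.*

Proof: Fix a letter $a$, and consider the $k^2\mu$ strings $a^ixa^j$ with $0\le i,j<k$ and $x\ne a$. Any series vanishing outside these strings is represented by two $a$-labeled paths of $k$ states each, with edges from the first path to the second.

The teacher assigns values to these strings one at a time. On an MQ for an unassigned string, it assigns 0. On an EQ, it picks an unassigned string, assigns a value different from that of the hypothesis, and returns the string. Each query fixes at most one value, and no EQ succeeds while an unassigned string remains. ■

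The guard learner that queries every letter has $\mathcal M=\mu+1$ and $\mathcal E=1$. Over the two-element field, the guard learner that flips its value on each counterexample has $\mathcal M=0$ and $\mathcal E\le\mu+2$. Thus neither $n^2\mathcal M$ nor $n^2\mathcal E$ can be removed from a general bound on the total number of queries. The EQs in Theorem 4.5 (b) are of lower order. Its MQ bound is therefore optimal, among deterministic methods with that many EQs, up to a factor $O(\log n\log(nm))$.

# Chapter 6. Conclusion and Future Work

We showed that the general EQ complexity of learning SWFAs with polynomially many MQs is $\Theta(n\mathcal E)$, where the previous upper bound was $O(n^3\mathcal E)$. Over infinite fields, the optimal leading constant is 1. A single algorithm comes within logarithmic factors of the lower bounds for both kinds of queries.

We have not removed those logarithmic factors. It remains open whether $O(n\mathcal E)$ EQs and $O(n^2\mathcal M+n^2\mathcal E\log m)$ MQs can be achieved together, and whether the dependence on $m$ can be reduced. The codes of Theorem 3.3 come from a probabilistic argument with large constants, so explicit and smaller codes would be useful for an implementation. Another question is whether counterexample sharing can be forced for deterministic SFAs, whose predicates are related by Boolean operations.
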